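\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\tip}{\mathbf{T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\rf}{\mathit{rank}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\sat}{\sigma}
\newcommand{\below}{\vartriangleleft}

\begin{document}

\title{Exceptions in ontologies: a short proof of the\\
bi-preference characterization of the MP-closure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the bi-preference characterization of the MP-closure}
\institute{}
\maketitle

\begin{abstract}
The MP-closure refines the rational closure by letting an exceptional class
inherit some properties of more general classes. Giordano and Gliozzi showed
that a typicality inclusion follows from the MP-closure of a finite $\alc$ TBox
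with typicality exactly when it holds in all minimal canonical bi-preference
models. We give a short, self-contained proof of this theorem, correcting a
slip in the definition of those models which would otherwise make it false.
The proof rests on one lemma, which reads exceptionality off any canonical
model, and it assumes no result on the semantics of the rational closure. The
same lemma gives a corrected form of their semantic characterization of the
skeptical closure.
\end{abstract}

\section{Introduction}

Many statements in an ontology are meant to hold only for the typical members
of a class. The rational closure \cite{LM92}, which has been adapted to
description logics in \cite{CS10,GGOP15}, handles such statements by ranking
them. Its known weakness is that a class which is exceptional in one respect
loses all the typical properties of its superclasses \cite{Pearl90}. The
lexicographic closure \cite{Lehmann95} recovers some of them, by reasoning from
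preferred consistent sets of defaults, called bases. The multipreference
closure (MP-closure) \cite{GG18a} is a variant in which bases are compared by
inclusion instead of cardinality. The skeptical closure \cite{GG18} is a weaker
variant with a single base.

The main theorem of Giordano and Gliozzi \cite[Theorem~3]{GG18} says that, for
finite $\alc$ TBoxes with typicality, the MP-closure coincides with entailment
in minimal canonical \emph{bi-preference models} (BP-models). Their proof
treats soundness and completeness separately. Both parts move between a
BP-model and models obtained by collapsing its lower ranks, and both depend on
the semantic theory of the rational closure developed in \cite{GGOP15}.

In this paper we prove the theorem from the definitions. The starting point is
Lemma~\ref{lem:key}: a concept is non-exceptional at a stage of the rational
closure construction if and only if, in any given canonical model, one of its
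instances violates no default of that stage. The model need not be minimal, and
its preference relation does not appear in the criterion. All the entailment
tests which define the MP-closure thus become questions about the elements of
one domain. Soundness and completeness then come from a single observation: the
bases for a concept are the sets of defaults respected by its best instances.

One clause in the definition of BP-models in \cite{GG18} lacks the words ``and
not by $x$''. We supply them, since the theorem fails otherwise
(Remark~\ref{rem:slip}). We put no further restriction on the TBox or the
query.

The paper is organized as follows. Section~\ref{sec:rc} recalls the rational
closure and proves the lemma. Section~\ref{sec:bp} describes the BP-models, and
Section~\ref{sec:mp} completes the proof of the theorem. Section~\ref{sec:sk},
which that proof does not need, treats the skeptical closure.
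Section~\ref{sec:concl} discusses earlier work and the origin of the ideas we
use.

\section{The rational closure and its canonical models}\label{sec:rc}

We use the definitions of \cite{GGOP15,GG18}. A \emph{concept} is always an
$\alc$ concept, without the typicality operator $\tip$. We fix a TBox $\TB$,
that is, a finite set of \emph{strict inclusions} $G\sqsubseteq H$ and of
typicality inclusions, or \emph{defaults}, $\tip(G)\sqsubseteq H$, where $G$
and $H$ are concepts.

A \emph{ranked interpretation} $\langle\Delta,<,I\rangle$ is an $\alc$
interpretation with a well-founded strict partial order $<$ on $\Delta$ which
is modular ($x<y$ implies $x<z$ or $z<y$). It satisfies $G\sqsubseteq H$ if
$G^I\subseteq H^I$, and $\tip(G)\sqsubseteq H$ if $\min_<(G^I)\subseteq H^I$.
The word \emph{model} and the symbol $\models$ refer to ranked interpretations.

An element $x$ \emph{violates} $\tip(G)\sqsubseteq H$ if
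$x\in(G\sqcap\neg H)^I$, and \emph{respects} it otherwise. It respects a set
$E\subseteq\TB$ if it respects every default in $E$. Equivalently, $x$ is an
instance of the \emph{materialization} $\widetilde E$, the conjunction of the
concepts $\neg G\sqcup H$ for $\tip(G)\sqsubseteq H$ in $E$.

\begin{definition}[Exceptionality and rank]
A concept $C$ is \emph{exceptional} for $E$ if
$E\models\tip(\top)\sqsubseteq\neg C$. Let $E_0=\TB$, and let $E_{i+1}$ consist
of the strict inclusions of $\TB$ and the defaults $\tip(G)\sqsubseteq H$ of
$E_i$ such that $G$ is exceptional for $E_i$. Then $\rf(C)$ is the least $i$
such that $C$ is not exceptional for $E_i$, or $\infty$ if there is none. The
rank of $\tip(G)\sqsubseteq H$ is $\rf(G)$.
\end{definition}
Thus the defaults in $E_i$ are the defaults of $\TB$ with rank at least $i$.

The \emph{height} function of a well-founded order $<$ is
$\hgt_<(x)=\sup\{\hgt_<(y)+1\mid y<x\}$. Its values are ordinals, and a finite
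value is the length of the longest chain descending from $x$. (This function is
written $k_\M$ or $d_\M$ in \cite{GG18}.) One height function is \emph{lower}
than another if it is nowhere larger and somewhere smaller.

\begin{definition}[Minimal canonical models]
A model of $\TB$ is \emph{canonical} if it contains an instance of every
concept that has an instance in some model of $\TB$. A canonical model is
\emph{minimal} if no canonical model with the same domain and the same
extensions of concepts has a lower height function.
\end{definition}

To \emph{stack} a well-ordered family of ranked interpretations, take their
disjoint union, keep the order inside each layer, and put each layer entirely
below all later ones. Individual names are interpreted in the bottom layer. The
result is a ranked interpretation. No role connects two layers, so each element
belongs to the same concepts as before. The minimal instances of a concept are
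its minimal instances in the first layer where it is nonempty. Hence an
inclusion which holds in all layers holds in the stack.

In particular, \emph{if $\TB$ has a model, it has a canonical one}: for each
concept that has an instance in some model of $\TB$, choose such a model, and
stack the chosen models.

\begin{lemma}\label{lem:key}
Let $\N=\langle\Delta,<,I\rangle$ be a canonical model of $\TB$, and let
$E_k\subseteq E\subseteq\TB$ for some $k\geq0$. A concept $C$ is not
exceptional for $E$ if and only if some $x\in C^I$ respects $E$.
\end{lemma}
\begin{proof}
($\Leftarrow$) Move $x$ below all other elements of $\N$. For each concept $G$,
the set of minimal instances becomes $\{x\}$ if $x\in G^I$, and is unchanged
otherwise. As $x$ respects $E$, we obtain a model of $E$ whose minimal element
is in $C$.

($\Rightarrow$) We argue by induction on $k$. Let $\M$ be a model of $E$ in
which a minimal element $y$ of the domain is an instance of $C$. As $y$ is
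minimal in every concept containing it, $y$ respects $E$. Stack $\M$ on top of
$\N$. The stack satisfies $E$, since both layers do. Any other inclusion of
$\TB$ is a default $\tip(G)\sqsubseteq H$ of some rank $j<k$. By the induction
hypothesis for $E_j$, the concept $G$ has an instance in the bottom layer $\N$,
so the stack inherits this default from $\N$. The stack is therefore a model of
$\TB$ in which $C\sqcap\widetilde E$ has the instance $y$. Being canonical,
$\N$ also contains an instance of $C\sqcap\widetilde E$. \qed
\end{proof}

For $x$ in a canonical model, let $\rho(x)$ be the least $i$ such that $x$
respects $E_i$, or $\infty$ if there is none. In other words, $\rho(x)$ is the
least natural number exceeding the ranks of all defaults violated by $x$, as in
System~Z \cite{Pearl90}. It does not depend on the order of the model. With
$\min\emptyset=\infty$, Lemma~\ref{lem:key} gives
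\begin{equation}\label{eq:rank}
\rf(C)=\min\{\rho(x)\mid x\in C^I\}.
\end{equation}

\begin{lemma}\label{lem:rho}
In a canonical model $\langle\Delta,<,I\rangle$ of $\TB$, all values of $\rho$
are finite, and the model is minimal if and only if $\hgt_<=\rho$. If $\TB$ has
a model, it has a minimal canonical model.
\end{lemma}
\begin{proof}
We show by induction along $<$ that $\rho(x)$ is finite and at most
$\hgt_<(x)$. If $x$ violates a default $\tip(G)\sqsubseteq H$ of $\TB$, there
is $y<x$ in $G^I$, and $\rf(G)\leq\rho(y)$ by \eqref{eq:rank}. So each of the
finitely many defaults violated by $x$ has a finite rank smaller than
$\hgt_<(x)$, as required.

Now order $\Delta$ by the values of $\rho$. If $\tip(G)\sqsubseteq H$ is in
$\TB$ and $x$ minimizes $\rho$ on $G^I$, this default has rank $\rho(x)$ by
\eqref{eq:rank}, so $x$ respects it. We thus obtain a canonical model again.
Its height function is at most $\rho$, and so equals $\rho$ by the first
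paragraph. Hence $\rho$ is the pointwise least height function of the canonical
models with the given domain and extensions. This proves the criterion for
minimality, and shows that every canonical model can be reordered into a
minimal one. \qed
\end{proof}

\section{Bi-preference interpretations}\label{sec:bp}

A BP-model adds a second order to a ranked model. This order need not be
modular, and it is the one used to evaluate queries.

\begin{definition}[BP-models \cite{GG18}]\label{def:bp}
A \emph{BP-model} of $\TB$ is a structure $\langle\Delta,<_{rc},<,I\rangle$,
where $\langle\Delta,<_{rc},I\rangle$ is a model of $\TB$ and $<$ is a
well-founded strict partial order on $\Delta$ such that $x<y$ whenever both of
the following hold:
\begin{itemize}
\item[(a)] some default of $\TB$ is violated by $y$ and not by $x$;
\item[(b)] for each default $\tip(G)\sqsubseteq H$ of $\TB$ violated by $x$ and
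not by $y$, there is a default $\tip(G')\sqsubseteq H'$ of $\TB$ violated by
$y$ and not by $x$, with $k_{rc}(G)<k_{rc}(G')$.
\end{itemize}
Here $k_{rc}(G)$ is the least $<_{rc}$-height of an instance of $G$.
\end{definition}

\begin{definition}[Minimal canonical BP-models \cite{GG18}]
Let $\mathit{Min}_{RC}(\TB)$ be the class of BP-models in which
$\langle\Delta,<_{rc},I\rangle$ is a minimal canonical model of $\TB$. A member
of this class is a \emph{minimal canonical BP-model} if no member with the same
$\Delta$ and $I$ has a second order with a lower height function. We write
$\TB\models^{min}_{BP}\tip(B)\sqsubseteq D$ if $\min_<(B^I)\subseteq D^I$ in
every minimal canonical BP-model of $\TB$.
\end{definition}

\begin{remark}\label{rem:slip}
In \cite[Definition~11]{GG18}, clause (a) asks only for a default violated by
$y$. Taken literally, with $x=y$, this forces $y<y$ whenever $y$ violates a
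default. The TBox $\{\tip(A)\sqsubseteq P\}$ would then have no canonical
BP-model, and would vacuously entail $\tip(A)\sqsubseteq\bot$, which is not in
its MP-closure. Our reading follows the earlier specificity condition of
\cite[Definition~9]{GG18a}, whose first clause requires $x$ to be strictly
better than $y$ in some respect.
\end{remark}

Let $\mathcal D$ be the set of defaults of $\TB$ with finite rank. For
$S\subseteq\mathcal D$, let $S_j$ be the set of its members with rank $j$. As
in \cite{GG18}, $S'$ is \emph{preferred} to $S$, written $S'\prec S$, if there
is an $r$ such that
\[
S_r\subsetneq S'_r\qquad\text{and}\qquad S_j=S'_j\ \text{ for all } j>r .
\]
This is a strict partial order (for transitivity, take the larger of the two
values of $r$), and $S\subsetneq S'$ implies $S'\prec S$. For elements of a
canonical model, put
\[
\sat(x)=\{\delta\in\mathcal D\mid x\text{ respects }\delta\},
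\qquad\qquad x\below y\iff\sat(x)\prec\sat(y).
\]
The strict partial order $\below$ is well-founded, because $\mathcal D$ is
finite, and it depends only on $\Delta$ and $I$.

\begin{proposition}\label{prop:bp}
In every member of $\mathit{Min}_{RC}(\TB)$, the order $<$ contains $\below$.
For every minimal canonical model $\langle\Delta,<_{rc},I\rangle$ of $\TB$, the
structure $\langle\Delta,<_{rc},\below,I\rangle$ is a minimal canonical
BP-model.
\end{proposition}
\begin{proof}
In a minimal canonical model, Lemma~\ref{lem:rho} and \eqref{eq:rank} show that
only defaults in $\mathcal D$ are violated, and that $k_{rc}(G)=\rf(G)$ for
their antecedents $G$. We claim that (a) and (b) together are equivalent to
$x\below y$. If $\sat(x)=\sat(y)$, both sides fail. Otherwise, let $r$ be the
highest rank at which $\sat(x)$ and $\sat(y)$ differ. Then both sides say that
no default of rank $r$ is violated by $x$ and not by $y$.

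So the condition in Definition~\ref{def:bp} says just that $<$ contains
$\below$. The order $\below$ itself meets it, and no order containing $\below$
has a lower height function. \qed
\end{proof}

\section{Correspondence between BP-models and the MP-closure}\label{sec:mp}

\begin{definition}[MP-closure \cite{GG18a,GG18}]\label{def:mp}
Let $\rf(B)=k<\infty$. A set $S\subseteq\mathcal D$ is \emph{compatible} with
$B$ if $B\sqcap\widetilde S$ is not exceptional for $E_k$. A \emph{base} for
$B$ is a compatible set to which no compatible set is preferred. The query
$\tip(B)\sqsubseteq D$ \emph{follows from the MP-closure} of $\TB$ if
$B\sqcap\widetilde S\sqcap\neg D$ is exceptional for $E_k$ for every base $S$.
If $\rf(B)=\infty$, the query follows for every $D$.
\end{definition}
In \cite{GG18} the two tests are written, equivalently, as
$E_k\not\models\tip(\top)\sqcap\widetilde S\sqsubseteq\neg B$ and
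$E_k\models\tip(\top)\sqcap\widetilde S\sqsubseteq\neg B\sqcup D$. There $S$
may also contain defaults of infinite rank. This makes no difference: $\prec$
ignores them, and they belong to $E_k$, so the minimal elements of any model of
$E_k$ respect them.

\begin{proposition}\label{prop:mp}
Let $\langle\Delta,<,I\rangle$ be a canonical model of $\TB$, and let
$\rf(B)=k<\infty$. The bases for $B$ are the sets $\sat(x)$ with
$x\in\min_{\below}(B^I)$. Moreover, $\tip(B)\sqsubseteq D$ follows from the
MP-closure if and only if $\min_{\below}(B^I)\subseteq D^I$.
\end{proposition}
\begin{proof}
Let $X$ be the set of instances of $B$ which respect $E_k$. It is nonempty by
Lemma~\ref{lem:key}. Any $y\in B^I\setminus X$ violates a default of rank at
least $k$, and this rank is finite by Lemma~\ref{lem:rho}. So $x\below y$ for
all $x\in X$. Hence $\min_{\below}(B^I)=\min_{\below}(X)$.

By Lemma~\ref{lem:key}, the compatible sets are exactly the subsets of the sets
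$\sat(x)$ with $x\in X$. Since a set is preferred to its proper subsets and
$\prec$ is transitive, the bases are the $\prec$-minimal members of
$\{\sat(x)\mid x\in X\}$. This is the first claim.

By Lemma~\ref{lem:key} again, the query fails to follow if and only if there is
$x\in X\setminus D^I$ such that $\sat(x)$ contains a base. As $\sat(x)$ is
compatible, it contains a base exactly when it is one, that is, when
$x\in\min_{\below}(X)$. \qed
\end{proof}

The theorem of Giordano and Gliozzi now follows.

\begin{theorem}\label{th:main}
Let $\TB$ be a finite TBox and $B,D$ be $\alc$ concepts. With BP-models as in
Definition~\ref{def:bp}, $\TB\models^{min}_{BP}\tip(B)\sqsubseteq D$ if and
only if $\tip(B)\sqsubseteq D$ follows from the MP-closure of $\TB$.
\end{theorem}
\begin{proof}
If $\rf(B)=\infty$, then $B$ is empty in every canonical model, by
\eqref{eq:rank} and the finiteness of $\rho$. Both sides then hold.

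Let $\rf(B)$ be finite. Then $\TB$ has a model, since otherwise every $E_i$
would equal $\TB$ and every rank would be infinite. By Lemma~\ref{lem:rho} and
Proposition~\ref{prop:bp}, the inclusion
$\min_<(B^I)\subseteq\min_{\below}(B^I)$ holds in every minimal canonical
BP-model, and it is an equality in at least one. Proposition~\ref{prop:mp} now
gives both directions. \qed
\end{proof}

\begin{example}\label{ex:ssn}
The following TBox is taken from \cite{GG18}:
\begin{quote}
$\delta_1$: $\tip(\mathit{Student})\sqsubseteq\mathit{Young}$\\
$\delta_2$: $\tip(\mathit{Student})\sqsubseteq
  \neg\mathit{PayTaxes}\sqcap\exists\mathit{hasSSN}.\top$\\
$\delta_3$: $\tip(\mathit{Employee})\sqsubseteq
  \mathit{PayTaxes}\sqcap\exists\mathit{hasSSN}.\top$\\
$\delta_4$: $\tip(\mathit{Student}\sqcap\mathit{Employee})\sqsubseteq
  \neg\mathit{Young}$
\end{quote}
The first three defaults have rank $0$, and
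$B=\mathit{Student}\sqcap\mathit{Employee}$ has rank $1$. The set $X$ consists
of the employed students who are not young. On $X$, the map $\sat$ takes the
values $\{\delta_4\}$, $\{\delta_2,\delta_4\}$ and $\{\delta_3,\delta_4\}$. The
last two are the bases, so $\tip(B)\sqsubseteq\exists\mathit{hasSSN}.\top$
follows from the MP-closure.
\end{example}

\begin{remark}
The proof also covers two variants of the definitions. First, the models of
$\TB$ may be required to satisfy an $\alc$ ABox consistent with $\TB$, since
reordering and stacking preserve the assertions true in the bottom layer.
Second, canonicity may be required only for conjunctions of subconcepts of the
knowledge base and the query and of their complements, as in \cite{GGOP15}.
Indeed, we need it only for Boolean combinations of $B$, $D$ and the concepts
in the defaults, and these are equivalent to disjunctions of such conjunctions.
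\end{remark}

\section{A semantic characterization of the skeptical closure}\label{sec:sk}

Let $\rf(B)=k<\infty$. The skeptical closure \cite{GG18} is built as follows.
Put $F_k=E_k$ and, for $j=k-1,\ldots,0$, put $F_j=F_{j+1}\cup S^B_j$, where
\[
S^B_j=\{\delta\in\mathcal D_j\mid
B\text{ is not exceptional for }F_{j+1}\cup\{\delta\}\}.
\]
Let $h$ be the least $j\leq k$ such that $B$ is not exceptional for $F_j$, and
put $S^{sk,B}=F_h$. The query $\tip(B)\sqsubseteq D$ is \emph{in the skeptical
closure} if $S^{sk,B}\models\tip(\top)\sqsubseteq\neg B\sqcup D$.

This construction adds defaults to $E_k$, whereas the MP-closure materializes
them. For $S\subseteq\TB$ the two tests agree \cite[Proposition~4]{GG18}, as
Lemma~\ref{lem:key} shows at once. Indeed, ``$B$ is exceptional for
$E_k\cup S$'' and ``$B\sqcap\widetilde S$ is exceptional for $E_k$'' both say
that no instance of $B$ in a canonical model respects $E_k\cup S$.

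Let $\mathit{DI}(B)$ be the set of defaults of $\TB$ respected by all elements
of $\min_<(B^I)$ in all minimal canonical BP-models. Call a default of $\TB$
\emph{conflicting} if, in some such model, one element of $\min_<(B^I)$
respects it and another violates it. Let $\mathit{Strict}(\TB)$ be the set of
strict inclusions of $\TB$.

\begin{proposition}\label{prop:sk}
Let $\rf(B)$ be finite, and let $g$ be the least natural number such that no
conflicting default has rank at least $g$. Then
\[
S^{sk,B}=\mathit{Strict}(\TB)\cup
\{\delta\in\mathit{DI}(B)\mid g\leq\rf(\delta)\leq\infty\}.
\]
Hence $\tip(B)\sqsubseteq D$ is in the skeptical closure if and only if the
right-hand side entails $\tip(\top)\sqsubseteq\neg B\sqcup D$.
\end{proposition}
\begin{proof}
Fix a minimal canonical BP-model whose second order is $\below$, and let
$Y=\min_{\below}(B^I)$, a nonempty set. By Propositions~\ref{prop:bp}
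and~\ref{prop:mp}, if $x\in\min_<(B^I)$ in any minimal canonical BP-model, then
$\sat(x)$ is a base, and so equals $\sat(y)$ for some $y\in Y$. Thus
$\mathit{DI}(B)$ consists of the defaults respected throughout $Y$, and the
conflicting defaults are those on which two elements of $Y$ disagree.

For $j\leq k$, let $X_j$ be the set of instances of $B$ which respect $F_j$.
These sets increase with $j$. By Lemma~\ref{lem:key}, $X_j$ is nonempty exactly
when $j\geq h$, and $S^B_j=\bigcup_{x\in X_{j+1}}\sat(x)_j$ for $j<k$. So
$\sat(x)_i=S^B_i$ whenever $x\in X_j$ and $j\leq i<k$. It follows that
\begin{equation}\label{eq:agree}
\text{$x\in X_j$ respects a default $\delta\in\TB$ of rank $\geq j$
if and only if $\delta\in F_j$.}
\end{equation}

We saw in Proposition~\ref{prop:mp} that $Y\subseteq X_k$. Suppose that
$Y\subseteq X_{j+1}$ with $j\geq h$, and pick $x\in X_j$. An element
$y\in Y\setminus X_j$ would agree with $x$ above rank $j$, by \eqref{eq:agree},
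and would have $\sat(y)_j\subsetneq S^B_j=\sat(x)_j$. Then $x\below y$, which
is impossible. By downward induction, $Y\subseteq X_h$. By \eqref{eq:agree}, no
default of rank at least $h$ is conflicting, and the defaults in $F_h$ are the
members of $\mathit{DI}(B)$ with rank at least $h$.

To get $g=h$, it remains to find a conflicting default of rank $h-1$ when
$h>0$. For $x\in X_h$, choose $y\in Y$ with $y=x$ or $y\below x$. The two agree
above rank $h-1$, so $\sat(x)_{h-1}\subseteq\sat(y)_{h-1}$. Therefore
$S^B_{h-1}=\bigcup_{y\in Y}\sat(y)_{h-1}$. If the sets in this union were all
equal, we would have $Y\subseteq X_{h-1}=\emptyset$. So two of them differ.
\qed
\end{proof}

Proposition~\ref{prop:sk} is a corrected form of \cite[Proposition~5]{GG18},
which is stated there without proof. Our threshold $g$ follows the explanation
that precedes that statement. The formula printed there collects only defaults
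of rank below $k$, but the others are needed too: for
$\TB=\{\tip(A)\sqsubseteq P\}$ and $B=A$ it collects nothing, although
$\tip(A)\sqsubseteq P$ is in the skeptical closure. In Example~\ref{ex:ssn},
the conflicting defaults are $\delta_2$ and $\delta_3$, so $g=1$ and
$S^{sk,B}=\{\delta_4\}$.

\section{Conclusions and related work}\label{sec:concl}

We have derived the bi-preference characterization of the MP-closure from one
property of canonical models. The theorem and the notions in it are due to
Giordano and Gliozzi \cite{GG18}. Their proof takes three results from
\cite{GGOP15}: that minimal canonical models exist, that concepts have their
rational closure ranks in these models, and that collapsing the lower ranks
yields a model of $E_k$. It also uses a comparison between BP-entailment and
ranked entailment, and obtains the second order as a transitive closure. Here
the first two results follow in a few lines from Lemma~\ref{lem:key}. The
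collapsed models, the comparison and the transitive closure are not needed, and
Proposition~\ref{prop:mp} serves for both directions. All our comments and
numbers refer to the arXiv version of \cite{GG18}; we have not compared the
text of the journal version.

Several ingredients are known. The function $\rho$ is Pearl's ranking
\cite{Pearl90}. Disjoint unions of ranked models are a standard tool
\cite{BCMMSV19}. The two operations in Lemma~\ref{lem:key}, placing a model
above a canonical one and lowering a single element, already occur together in
the proof of \cite[Proposition~4]{GG18}. There they are used after the main
theorem and are justified through \cite{GGOP15}. Our contribution is the
induction on $k$, which removes this dependence, and the observation that the
resulting lemma carries the whole proof.

The comparison of sets of defaults by inclusion, rank by rank, goes back to
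Brewka \cite{Brewka89} and to Benferhat et al.\ \cite{BCDLP93}. Passing between
preferred sets of defaults and preferred worlds, as in
Proposition~\ref{prop:mp}, is a familiar step in propositional logic. Lehmann
\cite{Lehmann95} takes it for the lexicographic closure, and Giordano and
Gliozzi \cite{GG21} for the propositional MP-closure. On propositional worlds,
$\below$ is the order of system~W \cite{KB22}, which Haldimann and Beierle
\cite{HB22} showed to give the same inferences as the MP-closure. Casini,
Haldimann and Meyer \cite{CHM25} have extended system~W to description logics;
we do not use their results. The propositional arguments do not by themselves
give Theorem~\ref{th:main}. An element of a model of $E_k$ comes with its role
successors, and one has to show that all of them fit into a model of the whole
TBox. This is the step supplied by Lemma~\ref{lem:key}.

\end{document}
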